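\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}

\title{The computational cost of normalizing online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that unknown feature scales make online regression computationally harder, though not statistically harder. For squared or logistic loss, with $d$ features and a sufficiently long polynomial horizon $T$, the minimax regret against a scaling adversary is $\Theta(d\log T)$ however far the scales move. If each feature may grow by a factor $\Delta$, the best regret achievable in polynomial time is instead $\Theta(d\log(T\Delta))$. Subexponential hardness of Learning with Errors gives this for $\log\Delta$ beyond every power of $\log d$, and a sparse PCA assumption extends it to $\log\Delta$ almost $\sqrt d$.
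\end{abstract}

\section{Introduction}

A learner that receives its whole data set in advance need not care about units. One pass finds the largest magnitude of each feature, and dividing by it makes the units disappear. A learner that receives a stream has no such pass. It knows how large each feature has been so far, and any feature may later turn out to be far larger.

Ross, Mineiro and Langford~\cite{RML} set out to dispense with the first pass, using rules that are cheap to run and lose little in regret. Their guarantee depends on the ratio $\Delta_i$ between the largest and the first non-zero magnitude of feature $i$. Later work removed this ratio from bounds of order $\sqrt T$, which suggests that a careful enough algorithm can always remove it.

Squared and logistic loss allow much smaller regret, of order $d\log T$, once the data are normalized. At this level of accuracy we find that the ratio can still be removed, but under a standard cryptographic assumption it cannot be removed efficiently. Every polynomial-time learner pays on the order of $d\log\Delta$. So the first pass, which reveals only $d$ numbers, turns an intractable problem into an easy one.

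\subsection{Adversarial Scaling and Computation}

For Lipschitz losses, Kot{\l}owski~\cite{Kot} and Kempka, Kot{\l}owski and Warmuth~\cite{KKW} give scale invariant algorithms with regret of order $\sqrt T$, up to logarithms, and no dependence on $\Delta_i$. Mhammedi and Koolen~\cite{MK} sharpen these bounds and eliminate the ratio by restarting. All of these take linear time per round. They treat the coordinates separately, and they do not give logarithmic regret.

For curved losses, Mayo, Hadiji and van Erven~\cite{MHE} show that a single unknown scale, common to all features, costs essentially nothing. At the other extreme, Chen, Qian, Rakhlin and Zhivotovskiy~\cite{CQRZ} show that nontrivial bounds uniform over all feature sequences and all comparators exist only in dimension one, regardless of running time. With one unknown scale per feature, the available tool is the online Newton step~\cite{HAK} and its invariant form~\cite{LACL}. Its regret is a log-determinant, which contains $\sum_i\log\Delta_i$. We know of no earlier result on whether this term is necessary.

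Computational barriers to logarithmic regret were recently found by Assos, Brahmbhatt and Hazan~\cite{ABH} for comparators that switch among a few values. In our problem the comparator is one fixed vector, and finding it in hindsight is a convex program.

Our lower bound passes through sparse regression. There, Buhai, Ding and Tiegel~\cite{BDT} and Kelner, Koehler, Meka and Rohatgi~\cite{KKMR} derive hardness for improper learners from sparse PCA with a negative spike. Gupte, Vafa and Vaikuntanathan~\cite{GVV} derive hardness for proper learners from lattice problems. We also borrow an idea from hardness results for halfspaces, due to Daniely~\cite{Dan} and developed for Learning with Errors in~\cite{DKMR,Tie}: a periodic function of a concentrated sum can be replaced, outside a rare event, by a polynomial of low degree.

\subsection{Contributions}

We determine the regret of polynomial-time learners against the scaling adversary up to a constant factor, over a wide range of $\Delta$. For either loss and $d^7\le T\le d^{O(1)}$ the rates are as follows.
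\begin{center}
\begin{tabular}{l|c|c}
 & unlimited time & polynomial time\\ \hline
scales known & $\Theta(d\log T)$ & $\Theta(d\log T)$\\
scales hidden, ratio at most $\Delta$ & $\Theta(d\log T)$ & $\Theta(d\log(T\Delta))$
\end{tabular}
\end{center}
The lower bound in the last entry is our main result, theorem~\ref{thm:main}. It is the only conditional statement in the table. It assumes subexponential hardness of Learning with Errors and covers $\ln\Delta\le\exp((\ln d)^c)$ for a constant $c>0$. The learner may be randomized and need not predict linearly, while the adversary is oblivious and itself efficient.

We then turn to unbounded ratios. Our efficient algorithm never has regret above $O(d^2\log T)$. Under the assumption of~\cite{BDT}, no efficient algorithm achieves $d^{3/2-\epsilon}$. We do not close this gap, but we prove that regret $d^{2-\epsilon}$ would give a sublinear-sample algorithm for noiseless sparse regression on arbitrary designs.

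\section{Notation}

Rounds are indexed by $t\le T$ and features by $i\le d$, with $T\ge2$. We write $s_{ti}=\max_{t'\le t}|x_{t'i}|$, and $s^0_i$ for the first non-zero magnitude of feature $i$. The ratio of scales is $\Delta_i=s_{Ti}/s^0_i$. For a feature that is always zero we set $s_i^0=\Delta_i=1$. The nearest point to $z$ in $[-a,a]$ is $\clip_a(z)$, the number of non-zero entries of $v$ is $\|v\|_0$, and $\|v\|_A^2=v^\top Av$.

The loss is either squared, $\ell(z,y)=(z-y)^2$ with $y\in[-1,1]$, or logistic, $\ell(z,y)=\ln(1+e^{-yz})$ with $y=\pm1$. Derivatives are in $z$. On $[-1,1]$ both satisfy
\begin{equation}\label{eq:curv}
|\ell'|\le4,\qquad \ell''\ge1/8,\qquad \ell''\ge(\ell')^2/8 .
\end{equation}
Let $\psi(z)=z$ for squared loss and $\psi(z)=\tanh(z/2)$ for logistic loss. If $y=\pm1$ has mean $\psi(z^*)$, then for every real $z$,
\begin{equation}\label{eq:excess}
\tfrac12\big(\psi(z)-\psi(z^*)\big)^2\le\E\big[\ell(z,y)-\ell(z^*,y)\big]\le(z-z^*)^2 .
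\end{equation}
For squared loss the middle term equals $(z-z^*)^2$. For logistic loss it is a relative entropy, and the two sides follow from Pinsker's inequality and $\ell''\le1/4$.

\section{The algorithms}

Our learners are assembled from two known parts. Algorithm~\ref{alg:newton} is an online Newton step~\cite{HAK} with the projection of~\cite{LACL}, which keeps predictions in $[-1,1]$. Algorithm~\ref{alg:mix} is the fixed share rule~\cite{HW}.

\begin{algorithm}[ht]
\caption{\label{alg:newton}Newton(inputs $z_t\in\R^d$)}
\begin{enumerate}
\item Initially $u_1=0$, $A_0=I$
\item For each round $t$
\begin{enumerate}
\item $w_t=\arg\min\{\|w-u_t\|_{A_{t-1}}:|w^\top z_t|\le1\}$; predict $\hat y_t=w_t^\top z_t$
\item Let $g_t\in[-4,4]$ be a multiple of $1/T$ within $1/T$ of $\ell'(\hat y_t,y_t)$
\item $A_t=A_{t-1}+z_tz_t^\top/8$ and $u_{t+1}=w_t-g_tA_t^{-1}z_t$
\end{enumerate}
\end{enumerate}
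\end{algorithm}

\begin{algorithm}[ht]
\caption{\label{alg:mix}Mix(finite set of experts $\mathcal E$)}
\begin{enumerate}
\item Initially $\pi_a=1/|\mathcal E|$ for each $a\in\mathcal E$
\item For each round $t$, given expert predictions $\hat y_{ta}\in[-1,1]$
\begin{enumerate}
\item Predict $\sum_a\pi_a\hat y_{ta}/\sum_a\pi_a$
\item For each $a$, $\tilde\pi_a=\pi_a\exp(-\ell(\hat y_{ta},y_t)/8)$
\item For each $a$, $\pi_a\leftarrow(1-\frac1T)\tilde\pi_a+\frac1{T|\mathcal E|}\sum_{a'}\tilde\pi_{a'}$
\end{enumerate}
\end{enumerate}
\end{algorithm}

Each expert is a copy of Newton with its own normalization. For a vector of times $\tau\in\{1,\dots,T\}^d$, define
\[
z^\tau_{ti}=\begin{cases}\clip_T\big(x_{ti}/s_{\tau_i i}\big)&\text{if }t\ge\tau_i\text{ and }s_{\tau_i i}>0,\\ 0&\text{otherwise.}\end{cases}
\]
This expert guesses that feature $i$ is negligible before round $\tau_i$ and is within a factor $T$ of its final scale from then on.

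The learner \emph{Exhaustive} mixes Newton$(z^\tau)$ over all $T^d$ vectors $\tau$. The learner \emph{Restart} mixes only the $T$ experts with $\tau_1=\dots=\tau_d$, in the manner of~\cite{HS}, together with one copy of Newton on the inputs $x_{ti}/s^0_i$. Both see a feature only through ratios of its values, so both are invariant to its units.

\section{The Scaling Adversary Setting}

We use the model of~\cite{RML} with a diagonal scaling, $p=\infty$ and $C=1$. The adversary fixes a sequence of examples, and with it the scales $s_{Ti}$, which are not disclosed. In round $t$ the learner sees $x_t\in\R^d$, predicts any $\hat y_t\in\R$, and then sees $y_t$. It competes with the predictors whose output lies in $[-1,1]$ on the smallest symmetric box containing the data:
\[
\W=\Big\{w:\sum_i|w_i|s_{Ti}\le1\Big\},\qquad
R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{w\in\W}\sum_{t=1}^T\ell(w^\top x_t,y_t).
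\]
For a given learner, $\Reg(d,T,\Delta)$ is the supremum of $\E R_T$ over sequences with all $\Delta_i\le\Delta$, where the expectation is over the learner's coins. The learner may know $d$, $T$ and $\Delta$. Ours do not use $\Delta$.

\subsection{Competing with Bounded Computation}

A procedure is \emph{efficient} if it is computed by randomized Boolean circuits of size polynomial in $d$, $T$ and the bit length of its rational inputs. This includes every polynomial-time algorithm. Our main result rests on subexponential hardness of Learning with Errors (LWE).

\begin{assumption}\label{as:lwe}
Let $q$ be the least prime above $\lambda^2$. For a uniform secret $\sigma\in\Z_q^\lambda$, an LWE sample is $(a,\,a^\top\sigma+\eta\bmod q)$, with $a$ uniform in $\Z_q^\lambda$ and $\eta$ an $N(0,\lambda^2)$ variable rounded to the nearest integer. There is $\beta\in(1/2,1)$ such that, for all large $\lambda$, no circuit of size $2^{\lambda^\beta}$ distinguishes independent LWE samples from uniform ones with advantage $2^{-\lambda^\beta}$.
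\end{assumption}

These parameters are covered by Regev's quantum reduction from approximating worst-case lattice problems within a polynomial factor~\cite{Reg}. The best known algorithms for those problems take time $2^{\Omega(\lambda)}$, so the assumption is believed for every $\beta<1$.

\section{Analysis}

We treat three learners in turn: one that knows the scales, one that does not but has unlimited time, and one with neither advantage. Proofs are collected in the appendix. The upper bounds all start from the usual analysis of the Newton step.

\begin{lemma}\label{lem:newton}
Let $t_1\le T$, and let $u^*\in[-1,1]^d$ satisfy $|z_t^\top u^*|\le1$ for $t\le t_1$. The regret of Newton to $u^*$ over the first $t_1$ rounds is at most
\[
3d+8\sum_{t\le t_1}z_t^\top A_t^{-1}z_t\;\le\;3d+64\sum_{i=1}^d\ln\Big(1+\sum_{t\le t_1}z_{ti}^2\Big).
\]
\end{lemma}

\subsection{Transductive Case}

When the scales are known, run Newton on $z_{ti}=x_{ti}/s_{Ti}$. Lemma~\ref{lem:newton} with $u^*_i=w_is_{Ti}$ gives $R_T=O(d\log T)$ in polynomial time. This familiar rate is optimal for the horizons we consider, as we confirm after lemma~\ref{lem:test}.

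\subsection{Streaming Case}

With unlimited time, hiding the scales changes only the constant.

\begin{theorem}\label{thm:exh}
On every sequence, Exhaustive has regret $O(d\log T)$.
\end{theorem}

With polynomial time the guarantee is weaker.

\begin{theorem}\label{thm:restart}
Restart can be run in polynomial time, and on every sequence it has regret
\[
O\Big(\min\Big\{\sum_{i=1}^d\log(T\Delta_i),\ d^2\log T\Big\}\Big).
\]
\end{theorem}

As in~\cite{RML}, a random order is benign. A standard leverage score argument (compare~\cite{FW}) removes the ratio altogether.

\begin{corollary}\label{cor:exch}
On an exchangeable sequence, Restart has expected regret $O(d\log T)$.
\end{corollary}

\subsection{The Ratio of Scales Cannot Be Removed Efficiently}

\begin{theorem}\label{thm:main}
Suppose assumption~\ref{as:lwe} holds and fix $0<c<2-1/\beta$. Let $T$ and $\Delta$ be functions of $d$ with
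\[
d^7\le T\le d^{O(1)},\qquad 0\le\ln\Delta\le\exp\big((\ln d)^c\big).
\]
Then for either loss, every efficient learner satisfies, for all large $d$,
\[
\Reg(d,T,\Delta)\ \ge\ \frac{d\ln(d\Delta)}{200}.
\]
\end{theorem}

This matches theorem~\ref{thm:restart}. In particular, no efficient learner has regret $d\,(1+\log\Delta)^{1-\epsilon}(\log T)^{O(1)}$, and so none has regret $d\,(\log T)^{O(1)}$.

The proof exploits the fact that growth erases a feature's past. Once a feature is multiplied by a large factor, its earlier values barely affect any predictor in $\W$, and the adversary may use it again as though it were new. So the adversary poses a regression problem on $d/2$ features whose solution needs only $k$ of them. It then retires those $k$, scales up the rest, and poses another problem. One comparator solves about $d/k$ such problems. A learner that cannot exploit sparsity pays for order $d$ parameters in each.

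\subsubsection{Recycling Features}

Let $D=\lfloor d/2\rfloor$, and fix positive integers $m\le d$, $k$, $B$ and $J$ with $Jk\le d/2$. An \emph{instance} is a triple $\mu\in[-1,1]^m$, $X\in[-1,1]^{m\times D}$, $v\in\R^D$ with
\[
\|v\|_0\le k,\qquad\|v\|_\infty\le B,\qquad\|Xv-\mu\|_\infty\le d^{-2}.
\]
Set $\gamma=1/(2dB)$ and $K=d^3B$. Algorithm~\ref{alg:adv} turns $J$ instances into one stream, provided $T\ge1+Jmn$.

\begin{algorithm}[ht]
\caption{\label{alg:adv}Adversary(instances $(\mu^j,X^j,v^j)_{j\le J}$, repetitions $n$)}
All labels are drawn independently from $\{-1,1\}$.
\begin{enumerate}
\item Play $x=(1,\dots,1)$ with a uniform label
\item For each phase $j=1,\dots,J$
\begin{enumerate}
\item Assign the columns of $X^j$ to the first $D$ features not yet retired
\item For $r=1,\dots,m$, repeat $n$ times: play row $r$ of $K^{j-1}X^j$ on these features and $0$ on the others, with a label of mean $\psi(\gamma\mu^j_r)$
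\item Retire the features assigned to the support of $v^j$
\end{enumerate}
\item Fill the remaining rounds with $x=0$ and uniform labels
\end{enumerate}
\end{algorithm}

Let $f_t$ be the mean of label $t$, and let $p_t=\clip_{1/2}(\psi(\hat y_t))$ be the learner's forecast of it. The error in phase $j$ is $E_j=\sum_{t\in\text{phase }j}(p_t-f_t)^2$.

\begin{lemma}\label{lem:recycle}
Let $n\le d^3/\gamma^2$. For any instances, the stream has $\Delta_i\le K^{J-1}$ for all $i$, and every learner satisfies
\[
\frac1J\sum_{j=1}^J\E E_j\le\frac{2\,\E R_T}{J}+10 .
\]
\end{lemma}

Now take $\mu$ uniform in $\mathcal M=\{1/d,2/d,\dots,1\}^m$. An \emph{encoder} is an efficient randomized map that completes every $\mu\in\mathcal M$ to an instance $(\mu,X,v)$. Learning $\mu$ from the labels alone costs order $m\ln d$, so a learner with small regret must be extracting information about $\mu$ from $X$.

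\begin{lemma}\label{lem:test}
Fix an encoder and a learner, and let $1+Jmd^3/\gamma^2\le T\le d^{O(1)}$. There is a test on pairs $(\mu,X)$, efficient if the learner is, with the following properties as $d\to\infty$.
\begin{enumerate}
\item[(a)] If $X$ is independent of $\mu$, it accepts with probability $o(1)$.
\item[(b)] If $X$ is produced by the encoder from $\mu$, it rejects with probability at most
\[
\frac{8\,\Reg(d,T,K^{J-1})}{Jm\ln d}+o(1).
\]
\end{enumerate}
\end{lemma}

For example, take $m=k=D$, $B=J=1$, $X=I$ and $v=\mu$. Both parts apply, so every learner has regret $\Omega(d\log d)$, even when told that all scales equal $1$.

\subsubsection{Hiding a Sparse Solution}

It remains to build an encoder with $k$ much smaller than $m$ whose output only appears to be independent of $\mu$.

\begin{lemma}\label{lem:enc}
Suppose assumption~\ref{as:lwe} holds and $0<c<2-1/\beta$. There is an encoder with
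\[
m=\lfloor d/4\rfloor,\qquad B=\lceil d^{1/4}\rceil,\qquad k=\big\lfloor d\exp(-2(\ln d)^c)\big\rfloor,
\]
and a random matrix $X^0$ independent of $\mu$, such that every efficient test distinguishes $(\mu,X)$ from $(\mu,X^0)$ with advantage $o(1)$.
\end{lemma}

Row $r$ of $X$ is an encryption of $\mu_r$, and $v$ is the key. Decryption must be linear over the reals, whereas LWE decrypts modulo $q$. We replace the modular reduction by a Taylor polynomial of the cosine, which is linear in $d^{o(1)}$ lifted coordinates and works on almost all rows. It is accurate only to within a constant, so we encrypt the remaining error under a fresh key, and repeat $O(\log d)$ times. Finally we append an identity matrix, whose columns repair the few rows on which the polynomial fails.

\subsection{Larger Ratios}

A different encoder extends the range of $\Delta$. It uses the assumption of Buhai, Ding and Tiegel~\cite{BDT}, stated here against circuits. They support it with low-degree and statistical query lower bounds.

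\begin{assumption}\label{as:pca}
Let $\zeta$ be uniform among the vectors in $\{0,\pm k^{-1/2}\}^D$ with $k$ non-zero entries and $\zeta_1=-k^{-1/2}$. Fix $0<\delta\le0.1$. Consider any sequence of parameters with $D\to\infty$, $D^{\Omega(1)}\le k\le D$, $m=o(\min\{D,k^{2-\delta}\})$ and $\theta=\theta(D)\in(0,1)$. Then no polynomial-size circuits distinguish $m$ samples of $N(0,I-\theta\zeta\zeta^\top)$ from $m$ samples of $N(0,I)$ with error probability tending to zero.
\end{assumption}

\begin{theorem}\label{thm:pca}
Suppose assumption~\ref{as:pca} holds and fix $0<\epsilon<1/2$. Let $d^{11}\le T\le d^{O(1)}$ and $0\le\ln\Delta\le d^{1/2-\epsilon}$. For either loss, every efficient learner has $\Reg(d,T,\Delta)=\Omega(d\log(d\Delta))$, with a constant that may depend on the learner. With unrestricted ratios its regret is therefore $\Omega(d^{3/2-\epsilon})$.
\end{theorem}

The last result explains why the $d^2$ of theorem~\ref{thm:restart} will be hard to improve. It needs no hardness assumption.

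\begin{theorem}\label{thm:barrier}
Fix an integer $\alpha\ge1$ and let $T=d^{2\alpha+4}$. Suppose an efficient learner has expected regret at most $H$ for squared loss on all sequences. Then for each $k\le d/2$ there is an efficient online predictor with the following guarantee. Let $X\in[-1,1]^{d\times D}$ and $v$ have $d^\alpha$-bit entries, with $\|v\|_0\le k$, $\|v\|_\infty\le d^\alpha$ and $\|Xv\|_\infty\le1$. Given the rows in order, and told each $(Xv)_r$ after predicting it, the predictor has expected total squared error $O(1+kH/d)$.
\end{theorem}

By online-to-batch conversion, $H=d^{2-\epsilon}$ would let us learn such $k$-sparse functions to constant error from $O(kd^{1-\epsilon})$ samples under any distribution. We know of no efficient method that uses $o(d)$ samples at this generality; see the discussions in~\cite{BDT,KKMR}.

\section{Summary}

For squared and logistic loss, a learner can match the regret of pre-normalization without knowing the scales. If LWE is subexponentially hard, it cannot do so in polynomial time, and the $d\log\Delta$ paid by the Newton step is optimal up to a constant over the range of theorem~\ref{thm:main}. The obstacle disappears if the scales are revealed or the data are shuffled.

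Our lower bounds are asymptotic and need long horizons. For unrestricted ratios they leave the exponent of $d$ between $3/2$, under assumption~\ref{as:pca}, and $2$.

\section{Appendix (Proofs)}

\subsection{Proof of Lemma \ref{lem:newton}}

\begin{proof}
Let $e_t=(w_t-u^*)^\top z_t$, so that $|e_t|\le2$. By \eqref{eq:curv} and the accuracy of $g_t$, the regret in round $t$ is at most $g_te_t-e_t^2/16+2/T$. Expanding the update gives
\[
\|u_{t+1}-u^*\|_{A_t}^2=\|w_t-u^*\|_{A_{t-1}}^2+e_t^2/8-2g_te_t+g_t^2\,z_t^\top A_t^{-1}z_t .
\]
The projection is onto a convex set containing $u^*$, so $\|w_t-u^*\|_{A_{t-1}}\le\|u_t-u^*\|_{A_{t-1}}$. Summing over $t$ bounds the regret by $\frac12\|u^*\|_2^2+2+8\sum_tz_t^\top A_t^{-1}z_t$, which gives the first bound. The second follows from
\[
\tfrac18z_t^\top A_t^{-1}z_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}}
\]
and Hadamard's inequality $\det A\le\prod_iA_{ii}$.
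\end{proof}

\subsection{Proofs of Theorems \ref{thm:exh} and \ref{thm:restart} and Corollary \ref{cor:exch}}

We first recall the guarantee of fixed share~\cite{HW}.

\begin{lemma}\label{lem:mix}
The regret of Mix to any sequence of experts with $\nu$ constant segments is at most $8\nu\ln(T|\mathcal E|)+8$.
\end{lemma}
\begin{proof}
By \eqref{eq:curv}, $\exp(-\ell/8)$ is concave on $[-1,1]$. So step (b) multiplies the total weight by at most $\exp(-\ell(\hat y_t,y_t)/8)$, and step (c) preserves it. A sequence of experts with $\nu$ segments and total loss $L$ contributes at least $(T|\mathcal E|)^{-\nu}(1-1/T)^{T-1}e^{-L/8}$ to the final total. Take logarithms and use $(1-1/T)^{T-1}\ge1/e$.
\end{proof}

Fix $w\in\W$ and define
\[
\tau_i^*=\min\{t:s_{ti}\ge s_{Ti}/T\},\qquad \bar y_t=\sum_{i:\,\tau^*_i\le t}w_ix_{ti}.
\]
Then $|\bar y_t|\le1$ and $|\bar y_t-w^\top x_t|\le\sum_i|w_i|s_{Ti}/T\le1/T$. The predictions $\bar y_t$ thus have total loss within $4$ of that of $w$, and it suffices to compete with them.

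\begin{proof}[Proof of theorem \ref{thm:exh}]
For $\tau=\tau^*$ the clipping in $z^\tau$ is never active. With $u_i^*=w_is_{\tau_i^*i}\in[-1,1]$ we have $u^{*\top}z_t^\tau=\bar y_t$. By lemma~\ref{lem:newton} this expert has regret at most $3d+64d\ln(1+T^3)$. Lemma~\ref{lem:mix} with $\nu=1$ adds $8(d+1)\ln T+8$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:restart}]
For the expert with inputs $x_{ti}/s_i^0$, take $u_i^*=w_is_i^0$, or $0$ if feature $i$ is always zero. Lemma~\ref{lem:newton} bounds its regret by $3d+64\sum_i\ln(1+T\Delta_i^2)$, and mixing adds $O(\log T)$. This is the first bound.

For the second, start a new segment at round $1$ and at each $\tau_i^*$, giving at most $d+1$ segments. On the segment that starts at $t_0$, follow the expert $\tau=(t_0,\dots,t_0)$. Take $u_i^*=w_is_{t_0i}$ if $\tau_i^*\le t_0$ and $u_i^*=0$ otherwise. The coordinates with $\tau_i^*\le t_0$ are never clipped, so $u^{*\top}z_t^\tau=\bar y_t$ throughout the segment. Before $t_0$ both the expert and $u^*$ predict $0$. Hence lemma~\ref{lem:newton} bounds the regret on the segment by $3d+64d\ln(1+T^3)$. Sum over segments and apply lemma~\ref{lem:mix}.

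It remains to bound the length of the numbers. The matrices $A_t$ depend only on the inputs. When the projection is active it equals
\[
w_t=u_t-\frac{u_t^\top z_t-\clip_1(u_t^\top z_t)}{z_t^\top A_{t-1}^{-1}z_t}\,A_{t-1}^{-1}z_t .
\]
So each round applies to $u_t$ an affine map with rational coefficients of polynomial length, and exact arithmetic takes polynomial time. In Mix, replace each exponential by a rational within a factor $e^{1/T}$ of it. The weight update is again linear with short coefficients, and the bound of lemma~\ref{lem:mix} grows by at most $16$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:exch}]
Consider the expert with inputs $z_{ti}=x_{ti}/s_i^0$, and let $V_t=\sum_{t'\le t}x_{t'}x_{t'}^\top$. Leverage scores are unchanged by an invertible rescaling, so $z_t^\top A_t^{-1}z_t\le8\,x_t^\top V_t^{+}x_t$, where $V_t^+$ is the pseudoinverse. The $t$ scores $x_{t'}^\top V_t^+x_{t'}$ are identically distributed and sum to at most $d$, so each has mean at most $d/t$. Apply the first bound of lemma~\ref{lem:newton}, then lemma~\ref{lem:mix}.
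\end{proof}

\subsection{Proof of Lemma \ref{lem:recycle}}

\begin{proof}
At most $Jk\le d/2$ features are ever retired, so $D$ are always available. The opening round makes $s_i^0=1$, and no entry exceeds $K^{J-1}$ in magnitude. This bounds $\Delta_i$.

Define $w$ to equal $\gamma K^{1-j}v^j$ on the features retired in phase $j$, and $0$ on features never retired. A feature retired in phase $j$ is zero afterwards, so it has $s_{Ti}\le K^{j-1}$. Therefore
\[
\sum_i|w_i|s_{Ti}\le\gamma\sum_j\|v^j\|_1\le\gamma dB\le1,
\]
and $w\in\W$.

Consider a round that plays row $r$ of phase $j$. Features retired earlier contribute $0$ to $w^\top x_t$. Those retired in phase $j$ contribute $\gamma(X^jv^j)_r$. Those retired later contribute at most $\gamma dB/K=\gamma d^{-2}$ in magnitude. Hence
\[
|w^\top x_t-\gamma\mu_r^j|\le2\gamma d^{-2}.
\]

Now compare both $w$ and the learner with the ideal prediction, which is $\gamma\mu^j_r$ during the phases and $0$ elsewhere. The vector $w$ does not depend on the labels. By \eqref{eq:excess} its expected excess loss is at most $1$ in the opening round, $0$ in the padding, and $Jmn\cdot4\gamma^2d^{-4}\le4J$ over the phases. The learner's expected excess is non-negative in every round. Since $|f_t|\le1/2$, clipping only moves $\psi(\hat y_t)$ closer to $f_t$, so by \eqref{eq:excess} the learner's total excess is at least $\frac12\sum_j\E E_j$. Thus $\E R_T\ge\frac12\sum_j\E E_j-5J$.
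\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}

Let $n=d^3/\gamma^2$. We need a high-probability lower bound for a forecaster that knows nothing about $\mu$, in the spirit of Rissanen~\cite{Ris}.

\begin{lemma}\label{lem:info}
Draw $\mu$ uniformly from $\mathcal M$, and then the $mn$ labels of one phase. If each $p_t\in[-1/2,1/2]$ is a fixed function of the earlier labels, then $E=\sum_t(p_t-f_t)^2$ satisfies
\[
\Pr\big[E\le\tfrac12m\ln d\big]\le2me^{-d/128}+d^{-m/6}.
\]
\end{lemma}
\begin{proof}
Since $\psi'\ge1/4$ on $[0,1/2]$, the $d$ possible means of a row are at least $\gamma/(4d)$ apart. Let $\hat\mu(y)$ choose for each row the value whose mean is nearest the empirical mean. By Hoeffding's inequality, $\hat\mu\ne\mu$ with probability at most $2m\exp(-n\gamma^2/(128d^2))=2me^{-d/128}$.

Let $P_\mu$ be the law of the labels given $\mu$, and let $Q(y)=\prod_t(1+p_ty_t)/2$, which is also a probability distribution. For one label,
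\[
\sum_{y=\pm1}\frac{((1+fy)/2)^2}{(1+py)/2}=1+\frac{(f-p)^2}{1-p^2}\le\exp\big(\tfrac43(f-p)^2\big).
\]
Summing out the labels from last to first gives $\sum_yP_\mu(y)^2Q(y)^{-1}e^{-4E/3}\le1$. The sets
\[
S_\mu=\{y:\hat\mu(y)=\mu,\ E\le\tfrac12m\ln d\}
\]
are disjoint, and Cauchy--Schwarz gives $P_\mu(S_\mu)^2\le Q(S_\mu)\,d^{2m/3}$. Averaging over the $d^m$ values of $\mu$,
\[
d^{-m}\sum_\mu P_\mu(S_\mu)\le\Big(d^{-m}\,d^{2m/3}\sum_\mu Q(S_\mu)\Big)^{1/2}\le d^{-m/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:test}]
Given $(\mu,X)$, the test picks $j$ uniformly from $\{1,\dots,J\}$ and uses the encoder to generate $j-1$ independent instances of its own. It runs the learner on the opening round and on those $j-1$ phases. It then runs phase $j$ with $(\mu,X)$. This is possible because $v^j$ is not needed until phase $j$ is over.

The test computes $E_j$ accurately enough to accept whenever $E_j\le\frac14m\ln d$ and reject whenever $E_j>\frac12m\ln d$. Sampling with $d$ bits of precision changes all probabilities by $o(1)$.

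For (a), condition on $j$, the earlier rounds, the learner's coins and $X$. Then $\mu$ is still uniform, and the forecasts are fixed functions of the labels of phase $j$. Lemma~\ref{lem:info} applies.

For (b), the simulated rounds are distributed as a prefix of the stream built from $J$ independent encoded instances. By lemma~\ref{lem:recycle}, $\E E_j\le2\,\Reg(d,T,K^{J-1})/J+10$, where the expectation includes the choice of $j$. Markov's inequality at the level $\frac14m\ln d$ gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:enc}}

Choose constants $\kappa$ and $\kappa'$ with $1/\beta<\kappa<2-c$ and $(\kappa+c)/2<\kappa'<1$. Set
\[
L=\ln d,\qquad\lambda=\lceil L^\kappa\rceil,\qquad N=\lceil L^{\kappa'}\rceil,\qquad U=\lceil8L\rceil,
\]
and take $d$ large. To \emph{encrypt} a sign $\xi$ under $\sigma\in\Z_q^\lambda$, draw an LWE sample and add $(q-1)/2$ to its last coordinate if $\xi=-1$. Call the result $(a,b)$. We first show that a sign can usually be decrypted by a real inner product.

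\begin{lemma}\label{lem:sign}
There are efficiently computable maps $\phi(a,b)\in[-1,1]^M$ and $h(\sigma)\in\R^M$, with $M=d^{o(1)}$ and $\|h(\sigma)\|_1\le e^{2\pi}M$, such that for every $\sigma$ and $\xi$, an encryption $(a,b)$ of $\xi$ satisfies
\[
\Pr\big[\,|\phi(a,b)^\top h(\sigma)-\xi|>1/2\,\big]\le\varepsilon,\qquad\text{where }\varepsilon=\exp\big(-\Omega(L^{2\kappa'-\kappa})\big).
\]
\end{lemma}
\begin{proof}
For $z\in\Z_q$ let $[z]\in(-1/2,1/2)$ be congruent to $z/q$ modulo $1$. Define the real number
\[
Z=[b]-\sum_{i=1}^\lambda[a_i\sigma_i].
\]
Modulo $1$, it equals $\eta/q$ if $\xi=1$, and $1/2+(\eta-1/2)/q$ if $\xi=-1$. Except with probability $\exp(-\Omega(\lambda^2))$ we have $|\eta|\le q/100$, and then $|\cos(2\pi Z)-\xi|\le1/10$.

The terms $[a_i\sigma_i]$ are independent and symmetric, and lie in $(-1/2,1/2)$. By Hoeffding's inequality,
\[
\Pr\big[|Z|>N/35\big]\le2\exp\big(-2(N/35-1/2)^2/\lambda\big)=\exp\big(-\Omega(L^{2\kappa'-\kappa})\big).
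\]
Let $\omega=\lfloor2\pi N\rfloor/N$, and let $P(z)=\sum_{l\le N}P_lz^l$ be the Taylor polynomial of $\cos(\omega z)$ of order $N$. Its coefficients are rational and $|P_l|\le e^{2\pi}$. For $|z|\le N/35$,
\[
|P(z)-\cos(2\pi z)|\le\frac{(2\pi N/35)^{N+1}}{(N+1)!}+\frac1{35}\le\Big(\frac{2\pi e}{35}\Big)^{N+1}+\frac1{35}\le\frac3{10}.
\]
So $|P(Z)-\xi|\le1/2$ except with probability $\varepsilon$.

It remains to write $P(Z)$ as an inner product. Let $g(a,b)\in[-1,1]^{1+\lambda q}$ list $[b]$, followed by $-[a_iz]$ for all $i\le\lambda$ and $z\in\Z_q$. Let $h_0(\sigma)$ list $1$, followed by the indicators of $\sigma_i=z$. Then $Z=g^\top h_0$, so $P(Z)=\phi^\top h$ for
\[
\phi=\big(g^{\otimes l}\big)_{l=0}^N,\qquad h=\big(P_l\,h_0^{\otimes l}\big)_{l=0}^N .
\]
The dimension is $M\le(N+1)(1+\lambda q)^N=\exp(O(L^{\kappa'}\ln L))=d^{o(1)}$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:enc}]
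\emph{Construction.} Set $\rho^0=\mu$. For each layer $u=0,\dots,U-1$, draw a fresh uniform key $\sigma^u$. For each row $r$, independently encrypt the sign of $\rho_r^u$ under $\sigma^u$, counting $0$ as positive. Let row $r$ of $\Phi^u$ be $\phi$ of this ciphertext, and set
\[
v_u=\tfrac12(3/4)^u\,h(\sigma^u),\qquad\rho^{u+1}=\rho^u-\Phi^uv_u .
\]
Let $F=\{r:|\rho^U_r|>d^{-2}\}$, and let $\rho_F$ agree with $\rho^U$ on $F$ and vanish elsewhere. Output
\[
X=\big[\,\Phi^0\ \cdots\ \Phi^{U-1}\ \ I_m\,\big],\qquad v=(v_0,\dots,v_{U-1},\rho_F),
\]
padded with zeros to width $D$. This fits because $UM+m\le D$.

\emph{Accuracy and size.} We have $\mu-Xv=\rho^U-\rho_F$, so $\|Xv-\mu\|_\infty\le d^{-2}$. Also $\|v\|_\infty\le1+\sum_u\|v_u\|_1\le1+2e^{2\pi}M\le B$.

\emph{Sparsity.} Suppose $|\rho_r^u|\le(3/4)^u$, and that the sign of $\rho^u_r$ is decrypted to within $1/2$. Then $(\Phi^uv_u)_r$ has that sign, and its magnitude lies between $\frac14(3/4)^u$ and $\frac34(3/4)^u$. Hence $|\rho_r^{u+1}|\le(3/4)^{u+1}$. If all $U$ decryptions in row $r$ succeed, then $|\rho_r^U|\le(3/4)^U\le d^{-2}$ and $r\notin F$. By lemma~\ref{lem:sign},
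\[
\E\|v\|_0\le UM+mU\varepsilon=o(k),
\]
because $c<1$ and $2\kappa'-\kappa>c$. So $\|v\|_0\le k$ with probability $1-o(1)$. If this fails, output instead $X=[\,\mu\ 0\,]$ and $v=(1,0,\dots,0)$. The output is now always an instance, and its law has changed by $o(1)$ in total variation. We may therefore ignore the replacement below.

\emph{Indistinguishability.} Let $\mathcal H_u$ be the law of $(\mu,X)$ when layers $0,\dots,u-1$ are built as above and all later layers use uniform pairs $(a,b)$ in place of ciphertexts. Then $\mathcal H_U$ is the encoder. Under $\mathcal H_0$ the matrix is independent of $\mu$, and we take it as $X^0$.

Suppose we are given $m$ samples that are either LWE or uniform. Draw $\mu$ and build layers $0,\dots,u-1$ with keys of our own. This determines $\rho^u$. Form layer $u$ by adding $(q-1)/2$ to the last coordinate of sample $r$ whenever $\rho_r^u<0$, and fill the later layers with uniform pairs. The result has law $\mathcal H_{u+1}$ for LWE samples and $\mathcal H_u$ for uniform ones.

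Since $\kappa\beta>1$, the bound $2^{\lambda^\beta}$ exceeds every polynomial in $d$. By assumption~\ref{as:lwe}, an efficient test distinguishes $\mathcal H_0$ from $\mathcal H_U$ with advantage at most $U2^{-\lambda^\beta}=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Use the encoder of lemma~\ref{lem:enc}, and set $J=1+\lfloor\ln\Delta/(4\ln d)\rfloor$. Since $J\le1+\exp((\ln d)^c)$, for large $d$ we have $Jk\le d/2$ and
\[
1+Jmd^3/\gamma^2=d^{6.5+o(1)}\le T .
\]
Also $K\le d^4$, so $K^{J-1}\le\Delta$.

By lemma~\ref{lem:test}(a), the test rejects $(\mu,X^0)$ with probability $1-o(1)$. The test is efficient, so it also rejects $(\mu,X)$ with probability $1-o(1)$. Lemma~\ref{lem:test}(b) now gives
\[
\Reg(d,T,\Delta)\ge\big(\tfrac18-o(1)\big)\,mJ\ln d .
\]
Finally $m=\lfloor d/4\rfloor$ and $J\ln d\ge\max\{\ln d,\frac14\ln\Delta\}\ge\frac15\ln(d\Delta)$. So the right side is at least $(\frac1{160}-o(1))\,d\ln(d\Delta)$.
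\end{proof}

\subsection{Proof of Theorem \ref{thm:pca}}

\begin{proof}
Suppose that along an infinite sequence of $d$, an efficient learner has $\Reg(d,T,\Delta)\le\varrho_d\,d\ln(d\Delta)$ with $0<\varrho_d\to0$. Set
\[
m=\lceil d\sqrt{\varrho_d}\,\rceil,\quad k=\lfloor d^{(1+\epsilon)/2}\rfloor,\quad B=d^2,\quad\theta=1-d^{-10},\quad J=1+\Big\lfloor\frac{\ln\Delta}{5\ln d}\Big\rfloor .
\]
For large $d$ we have $Jk\le d/2$, $K^{J-1}\le\Delta$ and $1+Jmd^3/\gamma^2\le d^{11}$. Moreover $m=o(\min\{D,k^{2-\delta}\})$ for a small fixed $\delta$.

For $G\in\R^{m\times D}$, obtain $X(G,\mu)$ by adding $\mu/d$ to the first column, dividing the matrix by $d$, clipping to $[-1,1]$, and rounding to multiples of $d^{-6}$.

Let the rows of $G$ be drawn from $N(0,I-\theta\zeta\zeta^\top)$, and put $v=-d^2\sqrt k\,\zeta\in\{0,\pm B\}^D$. Before clipping and rounding, $Xv=\mu-d\sqrt k\,G\zeta$. The entries of the last term are centered Gaussians of variance at most $d^{-7}$. With probability $1-o(1)$ they are all below $d^{-3}$ in magnitude and nothing is clipped. Rounding changes each entry of $Xv$ by at most $kBd^{-6}\le d^{-3}$. So $(\mu,X,v)$ is an instance with probability $1-o(1)$. Sampling $G$ to polynomially many bits, and replacing failures as in the proof of lemma~\ref{lem:enc}, gives an encoder whose output is within $o(1)$ of this law in total variation.

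Given $G$, draw $\mu$ and apply the test of lemma~\ref{lem:test} to $(\mu,X(G,\mu))$. Since $J\ln d\ge\frac16\ln(d\Delta)$, in the spiked case it rejects with probability at most $48\sqrt{\varrho_d}+o(1)$. If instead the rows of $G$ are drawn from $N(0,I)$, adding $\mu/d$ to one column changes the law of $G$ by at most $\|\mu\|_2/d\le d^{-1/2}$ in total variation. The pair is then within $o(1)$ of an independent pair, and the test accepts with probability $o(1)$. This contradicts assumption~\ref{as:pca}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}

\begin{proof}
Take $m=d$, $B=d^\alpha$, $J=\lfloor d/(2k)\rfloor$ and $n=\lfloor1/(32\gamma^2)\rfloor$. Then $1/64\le n\gamma^2\le1/32$ and $1+Jmn\le T$. Each pair $(X,v)$ in the statement gives an instance with $\mu=Xv$, and we consider only these instances.

There is a list of fewer than $J$ instances after which every choice of the next instance has expected phase error at most $2H/J+10$. Otherwise we could choose $J$ instances one at a time, each exceeding this bound, contrary to lemma~\ref{lem:recycle}. The predictor has such a list built into its circuit. It begins by fixing the learner's coins at random and running it on the opening round and those phases. It then plays its own rows as the next phase, feeding the $n$ rounds of row $r$ to the learner once $\mu_r$ has been revealed.

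To predict $\mu_r$ beforehand, it makes $d$ independent trial runs of those $n$ rounds from the current history, using uniform labels. Each trial gives an estimate $\bar p=\frac1{n\gamma}\sum_tp_t$. The prediction $\hat\mu_r$ is their median, clipped to $[-1,1]$.

Condition on the coins and the history, and let $e_r$ be the expectation of $\sum_t(p_t-f_t)^2$ over the true rounds of row $r$. Under the true labels, Jensen's inequality gives $\E(\bar p-\mu_r)^2\le e_r/(n\gamma^2)\le64e_r$. So $(\bar p-\mu_r)^2>576e_r$ has probability at most $1/9$. The relative entropy of the true labels from uniform ones is at most $n\gamma^2\le1/32$, so by Pinsker's inequality the two laws are within $1/8$ in total variation. The same event therefore has probability below $1/4$ in a trial run. By Hoeffding's inequality the median satisfies
\[
\E(\hat\mu_r-\mu_r)^2\le576\,e_r+4e^{-d/8}.
\]
Sum over $r$, and use $\sum_r\E e_r\le2H/J+10$ and $J\ge d/(4k)$.
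\end{proof}

\end{document}
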